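\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\bop{\noindent\textbf{Proof. }}
\def\eop{\hfill$\blacksquare$\par\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Size of the Lipschitz constant of the value function for a coupled FBSDE with a non degenerate diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study controlled coupled forward-backward stochastic differential equations (FBSDEs) in $\R^d$ on a horizon $T$. The backward component is scalar, the data are bounded by $K$ and $K$-Lipschitz, and the diffusion matrix $\sigma(x,y)$ is uncontrolled and bounded below by $\lambda>0$. The construction of an optimal control by Bahlali, Kebiri, Mezerdi and Mtiraoui rests on a Lipschitz estimate for the value function. For fixed $d\ge3$, $K\ge4$ and $T\ge32d/K^2$, we show that the best constant in this estimate is $\exp(\lambda^{-(d-2)+o(1)})$ as $\lambda\to0$. The lower bound comes from a smooth convex example. For a fixed small $\lambda$ and a horizon proportional to $d$, the same example gives a constant which is doubly exponential in $d$. For $d=2$ it gives superpolynomial growth in $1/\lambda$, but our bounds do not match in that case.

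\noindent\textbf{Keywords:} Forward-backward stochastic differential equations, optimal control, Hamilton-Jacobi-Bellman equation, gradient estimate, decoupling field, focusing.

\section*{Introduction}

A coupled FBSDE with Lipschitz coefficients, whose diffusion does not depend on $Z$, can be solved on a short time interval \cite{An}. The solution can be continued as long as the function which expresses $Y$ in terms of $X$ stays Lipschitz, see \cite{De,FI}. A non degenerate noise guarantees this property, and the global theory of \cite{MPY,De} is built on that fact. The same estimate is central in control. Optimal controls for decoupled FBSDEs were obtained in \cite{BGM,BLRT}. Bahlali, Kebiri, Mezerdi and Mtiraoui \cite{BKMM} treated the coupled non degenerate case. Their key step is a Lipschitz bound for the value functions, which lets them regard the gradient as a second control with values in a ball.

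The purpose of this paper is to find out how good such a bound can be. We first describe the problem.

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space and let $\U$ be a compact metric space. For a progressively measurable $\U$-valued process $u$, consider on $[t,T]$ the system
\begin{equation}\label{fbsde}
\left\{
\begin{array}{ll}
dX_s=b(X_s,Y_s,u_s)ds+\sigma(X_s,Y_s)dW_s, & X_t=x\in\R^d,\\
dY_s=-f(X_s,Y_s,Z_s,u_s)ds+Z_sdW_s+dM_s, & Y_T=\Phi(X_T)\in\R,
\end{array}\right.
\end{equation}
where $M$ is a martingale orthogonal to $W$. The control is admissible if \eqref{fbsde} has a square integrable solution. The value function $V(t,x)$ is the essential infimum of $Y_t$ over admissible controls.

In \cite[Lemma 8]{BKMM} the Lipschitz constant of $V$ is said to depend on $T$ and on the bounds and Lipschitz constants of the data. The ellipticity constant $\lambda$ has to be added to this list, since a viscous Burgers shock has slope of order $\lambda^{-2}$. Nothing worse happens when $d=1$ or when $\sigma$ does not depend on $y$. This follows from the classical two-point method, see \cite{IL,PP}. For a general $\sigma(x,y)$, the constant is known to be finite \cite{LSU,De,De2}. Those proofs pass through a H\"older estimate of De Giorgi or Krylov--Safonov type and do not identify its size. We know of no earlier lower bound which is superpolynomial in $1/\lambda$.

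We show that, for $d\ge3$ and on a long enough fixed horizon, the dependence of $\sigma$ on $y$ makes the worst constant of order $\exp(\lambda^{-(d-2)})$, up to logarithmic factors in the exponent. The reason is the following. Let $\sigma=\lambda I$ for $y\ge0$ and let $\sigma$ be of order one for $y$ near $-1$. Suppose that $\{V>0\}$ is a ball which shrinks to a point. At time distance $h$ from the collapse, its radius is a little larger than $\lambda\sqrt h$. The slow diffusion inside hardly ever leaves the ball. The fast diffusion outside hits it with probability about $\lambda^{d-2}$. So the contrast between inside and outside survives about $\lambda^{-(d-2)}$ halvings of the radius.

Collapsing solutions of nonlinear diffusion equations are classical \cite{AG}. The closest construction known to us is that of Caffarelli and Stefanelli \cite{CS}. They use a self-similar solution, for a diffusivity which jumps with the sign of the unknown, to disprove $C^{2,1}$ regularity for fully nonlinear parabolic equations. See \cite{ST} for a related elliptic two-phase effect. Our coefficient must be Lipschitz uniformly in $\lambda$, so the solution is smooth and is not self-similar. The first difficulty is to follow it through a very large number of scales, although the collapse time is unstable. We do this with an inequality between $V$ and its radial derivative which does not involve time. The use of such an auxiliary function is borrowed from Friedman and McLeod \cite{FM}. The second difficulty is to get the same exponent from above for arbitrary matrices. For this we use a capacity estimate in the spirit of Ziemer \cite{Zi}, in a band of values adapted to the smallest singular value of $\sigma$.

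The assumptions are listed below. Section 1 states the results. Section 2 constructs the example, proves the lower bound and then proves the upper bound. An ODE lemma is proved in the appendix.

\medskip\noindent\textbf{Assumption (A)}. Here $K\ge1$, $0<\lambda\le1/2$, and matrices carry the operator norm.
\begin{itemize}
\item \textbf{(A1)} The functions $b,\sigma,f,\Phi$ are bounded by $K$, and are $K$-Lipschitz in each of the variables $x,y,z$.
\item \textbf{(A2)} The functions $b$ and $f$ are continuous in $u$.
\item \textbf{(A3)} $\langle\zeta,\sigma(x,y)\zeta\rangle\ge\lambda|\zeta|^2$ for all $x,y,\zeta$.
\end{itemize}
The convexity assumption \textbf{(H)} of \cite{BKMM} requires that, for each $(x,y)$, the set
\[
\{(\sigma\sigma^*,\,w\sigma\sigma^*,\,b(x,y,u),\,f(x,y,w\sigma,u)):\ u\in\U,\ |w|\le C\}
\]
be convex. Our examples satisfy it for every radius $C$. Our upper bound does not need it.

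\medskip\noindent\textit{The Hamilton-Jacobi-Bellman equation}

The equation associated with \eqref{fbsde} is, see \cite{LW,BKMM},
\begin{equation}\label{hjb}
\partial_tV+\tfrac12\tr\big(\sigma\sigma^*(x,V)\nabla^2V\big)+\inf_{u\in\U}\big\{b(x,V,u)\cdot\nabla V+f(x,V,\nabla V\sigma(x,V),u)\big\}=0,
\end{equation}
with $V(T,\cdot)=\Phi$.

\begin{definition}
$L(d,\lambda,K,T)$ is the supremum of $\|\nabla V\|_\infty$ over all data satisfying \textbf{(A)} and all solutions $V\in C_b^{1,2}([0,T]\times\R^d)$ of \eqref{hjb}.
\end{definition}

Mollification preserves \textbf{(A)}. Hence $L$ bounds the Lipschitz constants in $x$ of the smooth approximations $V^\delta$ of \cite{BKMM}, and of their limit.

\section{The main results}

Throughout, $\Lambda:=\log(1/\lambda)$ and $\varepsilon_\lambda:=2\cdot10^5\,\lambda\sqrt\Lambda$.

\begin{theorem}\label{low}
There is an absolute constant $\lambda_0>0$, with $\varepsilon_\lambda\le1/50$ for $\lambda\le\lambda_0$, such that the following holds. Let $d\ge2$, $\lambda\le\lambda_0$, $K\ge4$ and $K^2T\ge32d$. There are smooth data satisfying \textbf{(A)} and \textbf{(H)}, of the form
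\[
\sigma=\sigma_0(y)I,\qquad b=K\beta(y)u,\qquad f=0,\qquad \Phi\ \mbox{radial},\qquad \U=\{|u|\le1\},
\]
whose value function $V$ is a $C_b^{1,2}$ solution of \eqref{hjb} with the following properties.

$(i)$ If $d\ge3$, there is a point $(t,x)$ such that
\[
V(t,x)-V(t,2x)\ge\tfrac1{40},\qquad |x|\le\tfrac1{40}\exp\big(-\varepsilon_\lambda^{-(d-2)}\big).
\]
In particular $\|\nabla V\|_\infty\ge\exp\big(\varepsilon_\lambda^{-(d-2)}\big)$.

$(ii)$ If $d=2$, then $\|\nabla V\|_\infty\ge\exp(\Lambda^2/40)$.

Moreover, if $d\ge3$ and $K^2T\ge(12d/\lambda)^2$, then $(i)$ also holds with $b=0$, that is, for the uncontrolled system $dX=\sigma_0(Y)dW$, $dY=ZdW$.
\end{theorem}

\begin{theorem}\label{up}
Assume \textbf{(A)} and let $V\in C_b^{1,2}$ solve \eqref{hjb}. There is a constant $C=C(d,K,T)$ such that
\[
\|\nabla V\|_\infty\le
\begin{cases}
\exp\big(C\lambda^{-(d-2)}\Lambda^2\big)&\mbox{if } d\ge4,\\
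\exp\big(C\lambda^{-1}\Lambda^3\big)&\mbox{if } d=2,3,\\
C\lambda^{-2}&\mbox{if $d=1$, or if $\sigma$ does not depend on $y$.}
\end{cases}
\]
\end{theorem}

The last line is classical and is included for comparison. The two theorems together give the exact exponent.

\begin{corollary}\label{cor}
Fix $d\ge3$, $K\ge4$ and $T\ge32d/K^2$. Then
\[
\lim_{\lambda\to0}\frac{\log\log L(d,\lambda,K,T)}{\log(1/\lambda)}=d-2 .
\]
Furthermore, $L(d,\lambda_0,4,32d)\ge\exp(50^{\,d-2})$ for every $d\ge3$.
\end{corollary}

\section{Proof}

We reverse time and write $v(\tau,x):=V(T-\tau,x)$.

\subsection{Construction of the control problem}

Let $d\ge2$ and $\lambda\le1/4$. We mollify with smooth, even, non-negative kernels.

Let $\sigma_0$ be the mollification, with radius $\lambda$, of $y\mapsto\max(\lambda,\min(-y,y+3))$. It is $1$-Lipschitz, takes values in $[\lambda,3/2]$ and is non-increasing on $[-1,\infty)$. Also
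\begin{equation}\label{sig}
\sigma_0=\lambda\ \mbox{ outside }(-3,0),\qquad \sigma_0(y)=-y\ \mbox{ on }[-1,-2\lambda].
\end{equation}
Let $\beta:\R\to[0,1]$ be smooth and $1$-Lipschitz, with $\beta=1$ on $(-\infty,-3]$ and $\beta=0$ on $[-1,\infty)$. In the \emph{driftless case} we take $\beta\equiv0$ instead, and assume $d\ge3$. Finally let $\Phi(x)=\phi(|x|)$, where $\phi$ is the mollification, with radius $1/2$, of $r\mapsto\max(-4,\min(1,d+1-r))$.

For $\sigma=\sigma_0(y)I$, $b=\beta(y)u$, $|u|\le1$ and $f=0$, equation \eqref{hjb} becomes
\begin{equation}\label{pde}
v_\tau=a(v)\Delta v-\beta(v)|\nabla v|,\qquad v(0,\cdot)=\Phi,\qquad a:=\sigma_0^2/2 .
\end{equation}
The function $v(K^2\tau,Kx)$ solves the same problem with $K\beta$ and $\Phi(K\cdot)$. These data satisfy \textbf{(A)} when $K\ge4$, and they clearly satisfy \textbf{(H)}. Since the equation is autonomous, it suffices to prove the estimates of Theorem \ref{low} for \eqref{pde} with
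\[
T=32d,\qquad\mbox{or }\ T=(12d/\lambda)^2\ \mbox{ in the driftless case.}
\]

Equation \eqref{pde} reads $v_\tau=\dv(a(v)\nabla v)-a'(v)|\nabla v|^2-\beta(v)|\nabla v|$. It is uniformly parabolic with a smooth principal part. Its lower order term is locally Lipschitz, has quadratic growth in $\nabla v$ and vanishes with $\nabla v$. By \cite[Chapter V, Theorem 8.1]{LSU}, it has a solution in $C_b^{1,2}$ on every finite horizon. By Schauder theory, $v$ is $C^\infty$ on $\{v>-1\}$. The difference of two $C_b^{1,2}$ solutions solves a linear parabolic equation with bounded coefficients, so the comparison principle holds.

\begin{lemma}\label{basic}
Put $R:=3(d+6)$, so that $R\le12d$.

$(i)$ The function $v=v(\tau,r)$ is radial and non-increasing in $r=|x|$.

$(ii)$ $V(t,x)=v(T-t,x)$ is the value function.

$(iii)$ $v(\tau,R)\le-2$ for all $\tau\in[0,T]$, and $v(T,0)<0$.
\end{lemma}

\bop $(i)$ Radial symmetry follows from uniqueness. For monotonicity, compare $v$ on the half-space $\{x_1>h\}$, $h\ge0$, with its reflection across $\{x_1=h\}$.

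$(ii)$ Take any admissible control and any solution of \eqref{fbsde}. By It\^o's formula, the drift of $D_s:=V(s,X_s)-Y_s$ is
\[
(a(Y)-a(V))\Delta V+(\beta(Y)-\beta(V))\,u\cdot\nabla V+\beta(V)\big(|\nabla V|+u\cdot\nabla V\big).
\]
This equals $k_sD_s$, with $k$ bounded, plus a non-negative term. Thus $e^{-\int_t^sk}D_s$ is a submartingale which vanishes at $T$, and $V(t,x)\le Y_t$.

Conversely, insert $Y=V(s,X)$ and $u=X/|X|$ (with $u=0$ at $X=0$) in the forward equation. Its drift is then bounded and measurable, and its diffusion is bounded, Lipschitz in $x$ and uniformly elliptic. So it has a strong solution \cite{Ve}. By $(i)$ we have $u\cdot\nabla V=-|\nabla V|$. Hence $Y_s=V(s,X_s)$, $Z=\sigma_0(Y)\nabla V$, $M=0$ solve \eqref{fbsde}, with cost $V(t,x)$.

$(iii)$ We use a travelling wave. Let
\[
\Gamma(y):=\int_{-4}^y\frac{\beta(y')-1/7}{a(y')}\,dy' .
\]
It is positive on $(-4,-3]$. On $[-3,2]$, \eqref{sig} and $a\ge\lambda^2/2$ give $\Gamma\ge2\lambda^{-2}(\frac67-\frac57)\ge3$. It has a zero in $(2,\infty)$. So the solution of $\Psi'=-\Gamma(\Psi)$, $\Psi(d+6)=1$, is bounded, decreasing and larger than $-4$, and $\Psi(d+7)\le-2$.

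For each unit vector $e$, the function $\Psi(x\cdot e+\tau/7)$ solves the equation in \eqref{pde}. It dominates $\Phi$ at $\tau=0$, because $\Phi\le1$ everywhere and $\Phi=-4$ for $|x|\ge d+6$. Therefore $v\le-2$ whenever $|x|+\tau/7\ge d+7$. Since $32d\ge7(d+7)$, the claim follows.

In the driftless case, put $\bar v(\tau,x):=-4+5\,\mathbb E\min\big(1,(d+6)/|x+\lambda W_\tau|\big)$. This function is superharmonic in $x$, since $d\ge3$. Hence $\bar v_\tau=\frac{\lambda^2}2\Delta\bar v\ge a(v)\Delta\bar v$, and $v\le\bar v$ by the maximum principle. Now $\bar v(\tau,R)\le\bar v(0,R)=-7/3$. Since $\mathbb E|W_1|^{-1}\le1$ and $\lambda\sqrt T\ge R$, we also have $\bar v(T,0)\le-7/3$. \eop

The drift acts only where $v<-1$. Its sole purpose is to force the collapse in a time independent of $\lambda$.

\subsection{The passage to small scales}

Let $0<\alpha\le1/100$. This parameter will be the rate at which the contrast is lost per unit of $\log r$. We set
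\[
n:=d-2,\qquad \nu:=n+2\alpha,\qquad \mu:=\alpha(n+\alpha),\qquad
\Xi:=\begin{cases}3+\frac1n\log\frac1\alpha&\mbox{if }n\ge1,\\ 4/\alpha&\mbox{if }n=0.\end{cases}
\]
The next lemma gives the slope with which we shall compare $v$. It is proved in the appendix.

\begin{lemma}\label{profile}
Let $\ell>0$ satisfy
\begin{equation}\label{cond}
2\cdot10^4\;\frac{d+\log(1/\alpha)}{\nu}\Big(\ell+\frac{\ell^2e^{2\Xi}}{\min(\nu,1)^2}\Big)\le1 .
\end{equation}
Then there are numbers $-1<w_-<0<w_+<1/6$ and a function $p\in C^1(\R)$, piecewise $C^2$ with $p''$ bounded, such that the functions
\[
P(w):=p(w)-\alpha w,\qquad H(w):=\nu p-pp'-\mu w
\]
have the following properties.

$(i)$ $0<P\le d$ on $(w_-,w_+)$ and $P\le0$ elsewhere. Moreover $p\ge\nu/12$ on $[-1/20,0]$.

$(ii)$ On $(w_-,w_+)$ we have $H\ge0$ and, with right derivatives at the finitely many break points,
\begin{equation}\label{ineq}
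p'H-pH'-2H+\frac{2PH}{|w|}\,\mathbf 1_{\{w<-\ell\}}\ge0 .
\end{equation}
\end{lemma}

Fix $m\in(0,1/2]$ and put
\[
r_*:=Rm^{1/\alpha},\qquad \rho:=\log(r/R),\qquad w(\tau,\rho):=e^{-\alpha\rho}v(\tau,r).
\]
Since $r_*\le2^{-100}R$, we have $v(0,r_*)=1$. By Lemma \ref{basic}, there is a first time $\tau_*<T$ at which $v(\tau_*,r_*)=0$.

\begin{proposition}\label{steep}
Assume that \eqref{cond} holds with $\ell=2\lambda/m$. Then
\[
w_\rho+p(w)\le0\qquad\mbox{for }0\le\tau\le\tau_*,\ \ \rho\le0 .
\]
\end{proposition}

\bop Put $J:=w_\rho+p(w)=e^{-\alpha\rho}rv_r+P(w)$. Since $v_r\le0$, the inequality $J>0$ forces $w\in(w_-,w_+)$. As $e^{\alpha\rho}\le1$, it then forces $v\in(w_-,w_+)$ too.

We first check the initial and boundary values. If $\phi(r)\in(-1,1/6)$, then $\phi'(r)=-1$ and $r\ge d$. Since $P\le d$, we get $J\le0$ at $\tau=0$. Near $\rho=0$ we have $w<-1$ by Lemma \ref{basic}$(iii)$, so $J\le0$ there. On $[0,\tau_*]\times\{|x|\le r_*\}$ the function $v$ is non-negative and solves a heat equation. By the strong maximum principle, it is bounded below by a positive constant on $[0,\tau_*]\times\{|x|\le r_*/2\}$. Thus $w\to+\infty$ uniformly as $\rho\to-\infty$. So $J^+$ is supported in a fixed compact interval of $\{\rho<0\}$, and $v$ is smooth near its support.

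On $\{J>0\}$ we have $\beta(v)=0$. With $\theta(\rho,w):=R^{-2}e^{-2\rho}a(e^{\alpha\rho}w)$, equation \eqref{pde} becomes
\[
w_\tau=\theta\,(w_{\rho\rho}+\nu w_\rho+\mu w)=\theta\,\big(J_\rho+(\nu-p')J-H\big).
\]
We insert this in $J_\tau=(w_\tau)_\rho+p'w_\tau$, and use $w_\rho=J-p$ when differentiating $\theta H$. Almost everywhere on $\{J>0\}$, we obtain
\begin{equation}\label{J}
J_\tau=(\theta J_\rho+c_1J)_\rho+c_2J_\rho+c_3J-\theta\,\mathcal S .
\end{equation}
Here $c_1=\theta(\nu-p')$, $c_2=\theta p'$ and $c_3=p'c_1-\partial_w(\theta H)$ are bounded, and
\[
\mathcal S=p'H-pH'-2H-\frac{a'(v)}{a(v)}\,e^{\alpha\rho}PH .
\]

We claim that $\mathcal S\ge0$. The last term, with its sign, is non-negative, because $a'\le0$ on $[-1,\infty)$. If $w\ge-\ell$, the claim therefore follows from \eqref{ineq}. If $w<-\ell$, then $v<0$, so $r>r_*$ and $e^{\alpha\rho}>m$. It follows that $-1<v<-2\lambda$. By \eqref{sig}, $a'(v)/a(v)=2/v$, so the last term equals $2PH/|w|$. The claim follows again from \eqref{ineq}.

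Multiply \eqref{J} by $J^+$ and integrate in $\rho$. Since $\theta$ is bounded below, Young's inequality gives $\frac d{d\tau}\int(J^+)^2d\rho\le C\int(J^+)^2d\rho$ for some finite $C$. Gronwall's lemma shows that $J^+=0$. \eop

\medskip\noindent\textbf{Proof of Theorem \ref{low}.} Let $d\ge3$, with or without drift. Choose
\[
m=1/2,\qquad \ell=4\lambda,\qquad \alpha=(\varepsilon_\lambda/2)^n .
\]
For $\lambda$ below an absolute constant, $\lambda\le\varepsilon_\lambda/2\le1/100$ and $(d+\log(1/\alpha))/\nu\le3+\Lambda\le2\Lambda$. Also $e^\Xi=2e^3/\varepsilon_\lambda$. The left side of \eqref{cond} is thus at most
\[
4\cdot10^4\big(4\lambda\Lambda+16e^6\cdot10^{-10}\big),
\]
which is less than $1$ for small $\lambda$, uniformly in $d$. So Proposition \ref{steep} applies.

At time $\tau_*$ we have $w=0$ at $r=r_*$, and $w_\rho\le-\nu/12$ as long as $w\in[-1/20,0]$. Hence $w$ reaches $-1/20$ after $\rho$ has increased by at most $3/(5\nu)<\log2$. At that point $v\le-m/20$. By monotonicity,
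\[
v(\tau_*,r_*)-v(\tau_*,2r_*)\ge1/40 .
\]
Finally, $1/\alpha\ge100^{d-2}$ gives $\log(480d)\le(\log2-\frac12)/\alpha$. Therefore
\[
40r_*\le480d\,2^{-1/\alpha}\le e^{-1/(2\alpha)}\le\exp(-\varepsilon_\lambda^{-n}).
\]
This proves $(i)$ and the last assertion.

Let $d=2$. Choose $m=\sqrt\lambda$, $\ell=2\sqrt\lambda$ and $\alpha=16/\Lambda$. Then $\nu=32/\Lambda$ and $e^{2\Xi}=\lambda^{-1/2}$. The left side of \eqref{cond} is $O(\Lambda^4\sqrt\lambda)$, so Proposition \ref{steep} applies for small $\lambda$. It gives
\[
|v_r(\tau_*,r_*)|\ge\frac{m\,p(0)}{r_*}\ge\frac{\nu}{12R}\,m^{1-1/\alpha}=\exp\Big(\frac{\Lambda^2}{32}-O(\Lambda)\Big).
\]
Assertion $(ii)$ is proved. \eop

\subsection{The upper bound}

We return to general data satisfying \textbf{(A)}. The notation of the two previous subsections is no longer used. The positive constants $c,C$ depend only on $d,K,T$. From \eqref{hjb} we retain only
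\begin{equation}\label{star}
\big|v_\tau-\tfrac12\tr(\sigma\sigma^*(x,v)\nabla^2v)\big|\le K(1+|\nabla v|).
\end{equation}
By (A3), the singular values of $\sigma$ lie in $[\lambda,K]$. The maximum principle gives
\begin{equation}\label{init}
|v|\le K(1+T),\qquad |v(\tau,x_0)-\Phi(x_0)|\le C\sqrt\tau\quad(\tau\le1).
\end{equation}
For the second bound, compare $v$ with $\Phi(x_0)\pm\big(K\sqrt{|x-x_0|^2+\epsilon^2}+C\tau/\epsilon\big)$, where $\epsilon\le1$, and then take $\epsilon=\sqrt\tau$.

The first lemma reduces the problem to making the oscillation of $v$ of order $\lambda$. It uses the two-point method \cite{IL} with the reflection of Lindvall and Rogers \cite{LR}.

\begin{lemma}\label{two}
Let $\eta:=\lambda/(32dK^2)$. Assume that $|v(\tau,x)-v(\tau,x')|\le\eta$ whenever $|x-x'|\le r_0$ and $\tau\in[0,T]$. Then $\|\nabla v\|_\infty\le\max(4\eta/r_0,\,8K/\lambda)$.
\end{lemma}

\bop Suppose that $L:=\|\nabla v\|_\infty$ exceeds this maximum. Then $r_1:=4\eta/L\le\min(r_0,\eta)$. On $[0,r_1]$, the function $\omega(r):=\frac L2(r-\frac{r^2}{4r_1})$ satisfies
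\[
\omega(r)\ge Kr,\qquad \omega(r_1)>\eta,\qquad 0<\omega'\le L/2,\qquad \omega''=-L^2/(16\eta).
\]
Since $\omega'(0)<L$, the function
\[
v(\tau,x)-v(\tau,x')-\omega(|x-x'|)-\epsilon\sqrt{1+|x|^2},\qquad |x-x'|\le r_1,
\]
has a positive maximum for all small $\epsilon>0$. At a maximum point, $\tau>0$ and $0<r:=|x-x'|<r_1$. Let $e=(x-x')/r$, and let $\sigma_1,\sigma_2$ be the values of $\sigma(\cdot,v)$ at $(\tau,x)$ and $(\tau,x')$. Then
\[
\|\sigma_1-\sigma_2\|\le2K\min(\eta,Lr)\le\lambda .
\]
Put $\hat e=\sigma_2^{-1}e/|\sigma_2^{-1}e|$ and $O=I-2\hat e\hat e^*$. The matrix
\[
G:=\sigma_1-\sigma_2O=\sigma_1-\sigma_2+2e\hat e^*/|\sigma_2^{-1}e|
\]
satisfies $|G^*e|\ge\lambda$ and $(I-ee^*)G=(I-ee^*)(\sigma_1-\sigma_2)$. We sum the second order conditions in the directions $(\sigma_1e_i,\sigma_2Oe_i)$, where $(e_i)$ is the canonical basis. This gives
\begin{align}
\tr(\sigma_1\sigma_1^*\nabla^2v(\tau,x))&-\tr(\sigma_2\sigma_2^*\nabla^2v(\tau,x'))\nonumber\\
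&\le-\frac{\lambda^2L^2}{16\eta}+\frac{dL}{2r}\|\sigma_1-\sigma_2\|^2+C\epsilon.\label{hess}
\end{align}
The first term on the right is $-2dK^2\lambda L^2$, and the second is at most $2dK^2\eta L^2=\lambda L^2/16$. Since $v_\tau(\tau,x)\ge v_\tau(\tau,x')$, inequality \eqref{star} yields $0\le-\lambda L^2/2+4KL+C\epsilon$. Letting $\epsilon\to0$ contradicts $L>8K/\lambda$. \eop

The second lemma produces the exponent $d-2$. For $d\ge3$ we put
\[
\kappa:=\begin{cases}\lambda^{d-2}&\mbox{if }d\ge4,\\ \lambda/\Lambda&\mbox{if }d=3,\end{cases}
\qquad Q_R:=[\tau_0-R^2,\tau_0]\times\bar B_{KR}(x_0).
\]

\begin{lemma}\label{osc}
Let $d\ge3$, $R^2\le\tau_0\le T$ and $0<R\le\lambda/(4K^2)$. Then
\[
\osc_{Q_{\lambda R/(4K)}}v\le(1-c\kappa)\osc_{Q_R}v+KR^2 .
\]
\end{lemma}

\bop Let $\bar y$ be the maximum of $v$ on $Q_R$ and let $o$ be its oscillation there. We may assume $o>0$. Replacing $(v,\sigma(x,y))$ by $(-v,\sigma(x,-y))$ if necessary, we may also assume that
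\begin{equation}\label{half}
v\le\bar y-o/2\ \mbox{ on at least half of }\ (\tau_0-\tfrac34R^2,\tau_0-\tfrac12R^2)\times B_{\lambda R/8}(x_0).
\end{equation}

\emph{Step 1: a supersolution with constants independent of $\lambda$.} Let $S=\sigma(x_0,\bar y)$ and let $s$ be its smallest singular value. Put $\gamma=c_0so$, where $c_0=c_0(d,K,T)$ is small. For $(t,\xi)\in[-1,0]\times B_1$ define
\[
h(t,\xi):=\gamma^{-1}\big[\bar y-v(\tau_0+R^2t,\,x_0+RS\xi)+KR^2(1+t)\big]\ge0 .
\]
Let $E=S^{-1}\sigma(x,v)$ and $A=EE^*$. Since $KR\le s$, inequality \eqref{star} gives
\[
h_t-\tfrac12\tr(A\nabla^2h)\ge-|\nabla h| .
\]
On $\{h<1\}$ we have $0\le\bar y-v\le\gamma$. So, almost everywhere on this set,
\[
\|E-I\|\le\frac{K(KR+\gamma)}s\le\frac14+Kc_0o,\qquad \|\partial_{\xi_i}E\|\le\frac14+Kc_0o\,|\nabla h| .
\]
Recall that $o\le2K(1+T)$. For small $c_0$ we thus have $\frac14I\le A\le\frac94I$ and $|\dv A|\le C+\frac14|\nabla h|$ on $\{h<1\}$. We redefine $A=I$ elsewhere.

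Let $\psi=\chi(h)$, where $\chi(h)=1-((1-h)^+)^3$. Since $\chi''\le-2\chi'$, the term $-\frac12\chi''\langle A\nabla h,\nabla h\rangle$ is at least $\frac14\chi'|\nabla h|^2$. It absorbs the quadratic term coming from $\dv A$. Hence $0\le\psi\le1$ and
\begin{equation}\label{super}
\psi_t-\tfrac12\dv(A\nabla\psi)\ge-C|\nabla\psi| .
\end{equation}
This holds almost everywhere, and also weakly because $A\nabla\psi$ is Lipschitz in $\xi$.

\emph{Step 2: the infimum controls the energy.} Put
\[
D_1=(-\tfrac34,-\tfrac12)\times B_{1/4},\qquad D_2=(-\tfrac78,-\tfrac14)\times B_{1/2},\qquad \iota=\inf_{(-1/16,0)\times B_{1/4}}\psi .
\]
We claim that
\begin{equation}\label{energy}
\iint_{D_1}(\psi^2+|\nabla\psi|^2)\le C\iota .
\end{equation}
Replacing $\psi$ by $(\psi+\epsilon)/(1+\epsilon)$, we may assume that $\psi$ is bounded away from $0$. The weak Harnack inequality \cite{Mo,Tr} states that every non-negative weak solution of \eqref{super}, with $A$ measurable and $\frac14I\le A\le\frac94I$, satisfies $\iint_{D_2}\psi\le C\iota$.

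Take $\zeta\in C_c^\infty(D_2;[0,1])$ with $\zeta=1$ on $D_1$, and let $\vartheta=1/(d+1)$. Testing \eqref{super} with $\zeta^2\psi^{-\vartheta}$ on the time intervals $(t,0)$ gives
\[
\sup_t\int\zeta^2\psi^{1-\vartheta}+\iint\zeta^2\psi^{-1-\vartheta}|\nabla\psi|^2\le C\iint_{D_2}\psi^{1-\vartheta}\le C\iota^{1-\vartheta}.
\]
Note that $(1-\vartheta)(1+2/d)=1+\vartheta$. So the parabolic Sobolev inequality, applied to $\zeta\psi^{(1-\vartheta)/2}$, gives $\iint\zeta^4\psi^{1+\vartheta}\le C\iota^{1+\vartheta}$. By Cauchy--Schwarz, $\iint\zeta^3|\nabla\psi|\le C\iota$. Testing \eqref{super} with $\zeta^4(1-\psi)$, we get
\[
\iint\zeta^4|\nabla\psi|^2\le C\iint_{D_2}\psi+C\iint\zeta^3|\nabla\psi|\le C\iota .
\]
As $\psi^2\le\psi$, this proves \eqref{energy}.

\emph{Step 3: a lower bound for the energy.} The ellipsoid $\mathcal E=S^{-1}B_{\lambda/8}$ has longest semi-axis $\lambda/(8s)\le1/8$, and all its semi-axes are at least $\lambda/(8K)$. We take the longest axis as the $\xi_1$-axis. The section of $\mathcal E$ by $\{\xi_1=0\}$ has $(d-1)$-volume $\mathcal A\ge c\lambda^{d-1}$.

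Let $F$ be the part of $(-\frac34,-\frac12)\times\mathcal E$ where $\psi=1$. For small $c_0$ we have $\gamma\le o/2$, so \eqref{half} gives $|F|\ge c\mathcal A\lambda/s$. Each section $F_{t,\xi_1}$ lies in the ball $B'$ of radius $1/8$ in $\R^{d-1}$, and has volume at most $\mathcal A$. By the Sobolev inequality in $B'$,
\[
\mathcal A^{2/q-1}|F_{t,\xi_1}|\le|F_{t,\xi_1}|^{2/q}\le C_q\int_{B'}(\psi^2+|\nabla\psi|^2)(t,\xi_1,\xi')\,d\xi' .
\]
If $d\ge4$, we take $q=2(d-1)/(d-3)$. If $d=3$, we take $q=2+\Lambda$ and use $C_q\le Cq$. In both cases $\lambda\mathcal A^{2/q}/C_q\ge c\kappa$. Integrating over $t\in(-\frac34,-\frac12)$ and $|\xi_1|<1/8$, and using \eqref{energy}, we obtain
\[
\iota\ge c\kappa/s .
\]

The factor $1/s$ cancels the factor $s$ in $\gamma$. Indeed $h\ge\psi/3$, so
\[
\bar y-v\ge\gamma\iota/3-KR^2\ge c\kappa o-KR^2
\]
on the image of $[-\frac1{16},0]\times\bar B_{1/4}$. This image contains $Q_{\lambda R/(4K)}$. \eop

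\medskip\noindent\textbf{Proof of Theorem \ref{up}.} Let $d\ge3$ and let $\eta$ be as in Lemma \ref{two}. Put $R_0=c_1\lambda$, with $c_1=c_1(d,K,T)$ small, and $R_k=(\lambda/4K)^kR_0$. By \eqref{init}, $|v(\tau,x)-v(\tau,x')|\le\eta$ when $\tau\le R_0^2$ and $|x-x'|\le R_0$. If $\tau_0\ge R_0^2$, iterating Lemma \ref{osc} gives
\[
\osc_{Q_{R_k}}v\le2K(1+T)e^{-c\kappa k}+2KR_0^2\le\eta\qquad\mbox{for }k=\lceil C\Lambda/\kappa\rceil .
\]
So Lemma \ref{two} applies with $r_0=R_k$, and $\|\nabla v\|_\infty\le\exp(C\Lambda^2/\kappa)$. The case $d=2$ follows from the case $d=3$ by adding a dummy variable.

For the last line of the theorem, suppose that $L>C\lambda^{-2}$ with $C$ large. We repeat the proof of Lemma \ref{two} with $\eta=2K(1+T)$ and $r_0=\infty$. If $\sigma$ does not depend on $y$, then $\|\sigma_1-\sigma_2\|\le Kr\le\lambda$, and the second term on the right of \eqref{hess} is at most $2dK^2\eta$. If $d=1$, this term is absent and $G=\sigma_1+\sigma_2\ge\lambda$. In both cases $\lambda^2L^2/(32\eta)\le dK^2\eta+4KL$, which is a contradiction. \eop

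\begin{remark}
$(i)$ For $d\ge3$ the example is very ill conditioned. Adding a constant vector $b_0$ to its drift changes $V(t,x)$ into $V(t,x+(T-t)b_0)$. At the point found above, $T-t\ge c$ by \eqref{init}. So a perturbation of size at most $C\exp(-\varepsilon_\lambda^{-(d-2)})$ moves the optimal cost by at least $1/40$.

$(ii)$ Theorem \ref{low} does not contradict the existence theorem of \cite{BKMM}, in which $\lambda$ is fixed. It shows how large a ball is needed to contain the gradient. Some lower bound on the horizon is necessary, because the short time estimate of \cite{De} does not involve $\lambda$.

$(iii)$ Two questions remain open. The first is the exact power of $\log(1/\lambda)$ in $\log L$ for $d\ge3$. The second is the order of $L$ for $d=2$. There, under the assumptions of Theorem \ref{low}, we only have $\Lambda^2/40\le\log L\le C\lambda^{-1}\Lambda^3$.
\end{remark}

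\section{Appendix}

\subsection*{Appendix A: The comparison profile}

\textbf{Proof of Lemma \ref{profile}.} On most of its range, $p$ will be the slope $-\dot g$, viewed as a function of $w=g$, of a decreasing solution $g(\xi)$ of
\begin{equation}\label{ode}
\ddot g+\nu\dot g+\mu g=N\dot g,\qquad N:=\frac{2(\nu+1)e^{2\xi}}{\max(1,-g/\ell)^2},
\end{equation}
with $g(0)=w_+>0$ and $\dot g(0)=-\alpha w_+$. Dots denote derivatives in $\xi$. The solution exists for all $\xi\ge0$, because $N$ is locally Lipschitz and is bounded on bounded $\xi$-intervals.

As long as $p=-\dot g>0$, we have $\ddot g=pp'$. Hence $H=Np>0$, and
\[
p'H-pH'=p\dot N=2H-\frac{2pH}{|w|}\mathbf 1_{\{w<-\ell\}} .
\]
Since $P\ge p$ for $w<0$, property $(ii)$ holds along this curve.

\smallskip\emph{Step 1: the part $g\ge0$.} Here $N\ge2(\nu+1)$, so $\dot p=(N-\nu)p+\mu g\ge Np/2$. Thus $p$ and $P$ increase with $\xi$, and $P=0$ at $\xi=0$. The ratio $q=g/p$ satisfies $q(0)=1/\alpha$ and $\dot q\le-1-Nq/2$. Also $\int_0^\xi N/2=(N-N(0))/4$. Hence $q$ has dropped to $1$ by the time $N=N(0)+4\log(1/\alpha)$, and it vanishes at most one unit of $\xi$ later. So $g$ has a first zero, at which $N$ has a value
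\begin{equation}\label{N0}
N_0\le e^2\big(2\nu+2+4\log(1/\alpha)\big)\le30\big(d+\log(1/\alpha)\big).
\end{equation}
Up to this zero, the equation is linear. We can therefore choose $w_+$ so that $p=\nu/6$ there. Integrating $\dot p\ge(\nu+1)p=-(\nu+1)\dot g$ gives $w_+<1/6$.

\smallskip\emph{Step 2: the part $g\le0$.} We move the origin of $\xi$ to this zero and put $z=-g$. Then
\[
\dot z=p,\qquad \dot p=(N-\nu)p-\mu z,\qquad N=N_0e^{2\xi}\min(1,\ell^2/z^2).
\]
We work on the largest interval of $[0,\Xi]$, starting at $0$, on which $p>0$. The function $h=e^{\alpha\xi}z$ satisfies
\begin{equation}\label{h}
0\le\ddot h+n\dot h=e^{\alpha\xi}Np\le N\dot h .
\end{equation}
The left inequality gives $\dot h\ge\frac\nu6e^{-n\xi}$, hence $z\ge\frac\nu6\xi e^{-\nu\xi}$. Since $z$ increases,
\[
z\ge\tfrac1{17}\min(\nu\xi,1).
\]
Let $\xi_0=\min(1,1/\nu)$. On $[0,\xi_0]$ we have $N\le e^2N_0\min(1,(17\ell/(\nu\xi))^2)$. By \eqref{N0} and \eqref{cond}, the integral of this bound is at most $34e^2N_0\ell/\nu\le1$. For $\xi\ge\xi_0$, the same two inequalities give
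\[
N\le\frac{289N_0\ell^2e^{2\xi}}{\min(\nu,1)^2}\le\frac\nu2e^{2(\xi-\Xi)} .
\]
Consequently
\begin{equation}\label{intN}
\int_0^\xi N\le1+\frac\nu2\min\Big(\xi,\frac12\Big).
\end{equation}
Since $\dot p\le(N-\nu)p$, it follows that
\begin{equation}\label{pz}
p\le\frac{e\nu}6e^{-\nu\xi/2},\qquad z\le\frac e3<1 .
\end{equation}

We now show that $p$ vanishes on $[0,\Xi]$. Suppose it does not. Then $Q:=h/\dot h=z/(p+\alpha z)$ stays strictly below $1/\alpha$. By \eqref{h}, $\dot Q\ge1+(n-N)Q$, and $Q(0)=0$. So \eqref{intN} gives
\[
Q(\Xi)\ge e^{-1-\nu/4}\int_0^\Xi e^{n\xi}d\xi .
\]
The integral is at least $e^{n(\Xi-1)}=e^{2n}/\alpha$ if $n\ge1$, and it equals $4/\alpha$ if $n=0$. In both cases $Q(\Xi)\ge1/\alpha$, a contradiction.

Thus the curve reaches $p=0$ at some $w_0\in[-e/3,0)$. As $w\downarrow w_0$,
\[
p'=\nu-N+\mu|w|/p\longrightarrow+\infty .
\]

\smallskip\emph{Step 3: closing the curve.} Put $k=4/(\mu|w_0|)$. Take $w_1\in(w_0,w_0/2)$ close to $w_0$, so that $p_1:=p(w_1)\le\alpha$ and $\gamma:=p'(w_1)$ is large. For $w\le w_1$ we replace the curve by
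\[
p(w):=p_1+\frac\gamma k\big(e^{k(w-w_1)}-1\big).
\]
The junction is $C^1$, and $p''=kp'$. As long as $p\ge-\alpha$, we have $\gamma-2k\alpha\le p'\le\gamma$. For large $\gamma$, this curve therefore first meets the line $p=\alpha w$ at a point $w_-=w_1-O(1/\gamma)>-1$. On $[w_-,w_1]$ we then have $|p|\le\alpha$ and $\nu\le p'\le\gamma$. It follows that
\[
H=\mu|w|-p(p'-\nu)\ge\mu|w_1|-p_1(\gamma-\nu)=H(w_1)>0 .
\]
A direct computation gives $p'H-pH'=p^2p''+\mu(p-wp')$. Hence
\[
p'H-pH'-2H=p'\,(kp^2+2p+\mu|w|)+(\mu-2\nu)p-2\mu|w| .
\]
The first bracket is at least $-1/k+\mu|w_0|/2=\mu|w_0|/4$. The other terms are bounded independently of $\gamma$. So the expression is positive for large $\gamma$, and $(ii)$ holds on this piece as well.

We extend $p$ outside $[w_-,w_+]$ by its tangent lines. Then $P\le0$ there. Inside, $0<P\le d$ follows from Step 1, from \eqref{pz}, and from $|p|\le\alpha$ on the last piece.

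It remains to bound $p$ from below near $0$. While $p\ge\nu/12$ and $-1/20\le w\le0$, the inequality $H\ge0$ gives $p'\le\nu+\mu|w|/p\le3\nu/2$. Here we used $\mu\le\alpha\nu$ and $\alpha\le\nu/2$. Since $p(0)=\nu/6$ and $\frac16-\frac3{40}>\frac1{12}$, we conclude that $p\ge\nu/12$ on $[-1/20,0]$. \eop

\end{document}
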